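\documentclass[11pt,a4paper]{article}
\usepackage[margin=2.4cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[round,authoryear]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}\newtheorem{definition}{Definition}
\setlist[enumerate]{label=(\roman*),leftmargin=2em,itemsep=1pt}
\newcommand{\1}{\mathbf 1}
\newcommand{\B}{\mathcal B}
\newcommand{\F}{\mathcal F}
\newcommand{\V}{\mathcal V}
\newcommand{\Ex}{\mathcal E}
\newcommand{\RR}{\mathbb R}
\newcommand{\clip}{\Pi_{\mathcal B}}

\title{Forecast Clipping and Convex Training:\\An Exponential Gain in Regret Guarantees}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}\noindent
Clipping a forecast to known price limits can destroy the guarantee of a decision-focused loss. We show that, with a suitable loss, clipping instead improves the best available guarantee exponentially. For every bounded linear program in standard form with costs in $[0,1]$, we give a convex loss whose excess risk bounds the reducible regret of the clipped forecast linearly, under every cost distribution. For shortest paths, assignments and flows of polynomial size, the constant is polynomial and the bound survives rounding to logarithmically many bits. Without clipping this is impossible. On an explicit flow network with $H$ arcs, every convex loss needs a normalized constant of $2^{\Omega(H)}$ and $\Omega(H)$ bits of precision, against $O(H^3)$ and $O(\log H)$ with clipping. A convex loss with a polynomial constant must therefore aim at prices that cannot occur. We also determine the precision needed in two other settings. General binary problems need $(\frac12+o(1))H\log_2H$ bits, whichever continuous post-processing is used. For lossy batteries under a price cap, one smooth loss has a linear bound for all capacities and power limits and tolerates errors of the optimal order $1/H$.
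\end{abstract}

\section{Introduction}\label{sec:intro}
In predict-then-optimize, a model forecasts the prices in an objective and a solver turns the forecast into a decision. Regret is not convex in the forecast, so the model is usually trained on a convex substitute. The guarantee one hopes for is linear: for every price distribution, regret should be at most a moderate multiple of the excess training loss. The hinge loss has this property in binary classification. On polyhedral problems, squared error gives only a square-root bound, and the SPO+ loss of \citet{eg} can be inconsistent \citep{hk}.

\citet{mp} point to a further obstacle. Operators clip forecasts to the admissible price range before solving. In battery arbitrage, a forecast with zero SPO+ loss can forfeit all profit once it is clipped. They conclude that post-processing belongs to the pipeline, and they recommend anchoring the forecast level so that it does not drift beyond the cap. This raises a question about all convex losses at once. If the loss is chosen with clipping in mind, how much of the best possible guarantee is lost?

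For a large class of problems, the guarantee improves. Suppose that we minimize $p^\top z$ over $\F=\{z\in\RR^H:z\ge0,\ Az=b\}$, with $p\in[0,1]^H$. Read a raw forecast $u$ as a fractional decision $y(u)$, and train on
\begin{equation}\label{eq:loss}
\ell(u,p)=p^\top y(u)+2\min_{z\in\F}\|y(u)-z\|_1,\qquad y(u)=\frac{2\cdot\1-u}{3H}.
\end{equation}
This loss gives strongly negative costs to the variables that should be used. Clipping sets all of these costs to zero, and the solver then returns a vertex inside the support of the fractional decision. Clipping and solving together act as a rounding algorithm.

Our main result is that some such nonlinear step is indispensable. If forecasts go to the solver unchanged, every convex loss has an exponentially worse linear guarantee than \eqref{eq:loss} on certain flow networks. The reason is that the optimal forecasts form a convex set, while the node potentials of a flow depend nonlinearly on costs. The forecasts must leave room for this nonlinearity, and the room needed doubles at each level of the network.

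\subsection{Related literature}
\citet{hk} and \citet{lg} derive risk bounds for predict-then-optimize. On polytopes their bounds for squared error and SPO+ are of square-root order, and those for SPO+ restrict the distribution. The recent loss of \citet{wl} also has a square-root bound there. \citet{lg} and \citet{wl} obtain linear bounds for strongly convex feasible sets under further conditions, and \citet{hkm} obtain fast rates under a margin condition.

In structured prediction, \citet{ffw} and \citet{fw} show that every finite problem has a polyhedral surrogate with a linear bound, using a decoding rule built from the surrogate. Their separated links are close to what we call tolerance. \citet{cao} obtain smooth losses with linear bounds, again with a purpose-built decoder. \citet{nbr} prove linear bounds for a max-min margin loss under a condition on the target loss, and \citet{mz} do so for standard decoding with a score for each label. \citet{obl} stress that such bounds are useful only if their normalized constants are not exponential.

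The loss \eqref{eq:loss} is a relative of the losses of \citet{nbr} and \citet{cao}, which also work with fractional decisions, and its analysis uses threshold rounding as in \citet{hoch}. What we add is that clipping and the operator's own solver can serve as the decoder, and that no convex loss does nearly as well without the clipping. Our other two losses are Fenchel--Young losses \citep{bmn}. One borrows from sign-preserving rounding \citep{ft} and from protecting balls in mesh generation \citep{cdr}. The other has a pairwise penalty like that of the clustered lasso \citep{she}.

\subsection{Contributions}
Theorem~\ref{thm:clip} proves the linear bound for \eqref{eq:loss} after clipping. Theorem~\ref{thm:raw} gives the exponential lower bound without clipping. It covers all convex losses, with no assumption of symmetry, smoothness or functional form.

We then ask how much rounding a guarantee can withstand. Theorem~\ref{thm:limits} shows that Theorem~\ref{thm:clip} is optimal in this respect up to a factor of two, and it finds the leading term of the precision needed for general binary problems. Theorem~\ref{thm:battery} treats the battery problem of \citet{mp}, which Theorem~\ref{thm:clip} does not cover.

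Section~\ref{sec:model} gives the definitions, Section~\ref{sec:theory} the results and Section~\ref{sec:impl} their implications and limits. All proofs are in the electronic companion.

\section{Decisions, post-processing and regret}\label{sec:model}
Prices lie in $\B=[\underline p,\bar p]^H$, and $\clip$ denotes clipping to this box. Decisions lie in a compact set $\F$ whose convex hull has a finite set $\V$ of extreme points. Profit is $J(\pi,z)=\pi^\top q(z)-C(z)$, with $q$ and $C$ linear. Cost minimization is the case $q(z)=-z$, $C=0$. Put
\[
r(\pi,z)=\max_{z'\in\F}J(\pi,z')-J(\pi,z),\qquad D=\max_{z,z'\in\F}\|q(z)-q(z')\|_\infty ,
\]
and assume $D>0$. The words ``within $\rho$'' always refer to the maximum norm.

A \emph{convex loss} is a function $\ell:\RR^H\times\B\to[0,\infty)$ that is convex in its first argument. For a distribution $P$ on $\B$ with mean $\nu$, the excess risk of a raw forecast $u$ is
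\[
\Ex_P(u)=\mathbb E_P\,\ell(u,p)-\inf_{u'}\mathbb E_P\,\ell(u',p).
\]
The operator applies a post-processing map $g$, possibly rounds the result, and solves.

\begin{definition}[Linear bound and tolerance]
The pair $(\ell,g)$ has a \emph{linear bound with constant $\Gamma$ and tolerance $\rho\ge0$} if
\begin{equation}\label{eq:linear}
r(\nu,z)\le\Gamma\,\Ex_P(u)
\end{equation}
for every $P$, every $u$ and every $z\in\V$ that is optimal at some point within $\rho$ of $g(u)$. It is \emph{consistent with tolerance $\rho$} if the same holds with $\zeta(\Ex_P(u))$ on the right, for some nondecreasing $\zeta\ge0$ with $\zeta(0+)=0$.
\end{definition}

If $P$ is the conditional law of prices given the forecaster's information, then $\mathbb E\,r(\nu,z)$ is the reducible part of regret in \citet[Proposition~2]{mp}. Taking expectations in \eqref{eq:linear} bounds it by $\Gamma$ times the excess population loss. Tolerance $\rho$ allows any rounding rule with error at most $\rho$. We call $\log_2((\bar p-\underline p)/\rho)$ the required precision in bits.

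The constant $\Gamma$ can be changed by rescaling the loss, so it needs a normalization. Suppose that $\ell(\cdot,p)$ is $\Lambda$-Lipschitz in the maximum norm and that optimal forecasts can be found in $[-R,R]^H$. We call $\Gamma\Lambda R$ the \emph{normalized constant}. It does not depend on the units of the loss or of the forecast. It is also the product that appears when \eqref{eq:linear} is combined with the usual bounds for stochastic gradient descent.

\textbf{A seven-arc example.} A network has two routes of three arcs, $s\to\cdot\to a\to t$ and $s\to b\to\cdot\to t$, and a link $a\to b$. Route arcs cost $0.1$ and the link costs $1$. Half a unit on each route is optimal, so one minimizer of \eqref{eq:loss} equals $-8.5$ on route arcs and $2$ on the link. At this raw forecast each route costs $-25.5$, and the solver prefers the path through the link, which costs $-32$. After clipping, the routes cost $0$ and that path costs $1$. Clipping erases the differences that misled the solver.

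\section{Convex training and forecast post-processing}\label{sec:theory}
Sections~\ref{sec:with} and~\ref{sec:without} compare training with and without clipping. Section~\ref{sec:limits} gives limits that apply to all continuous post-processing, and Section~\ref{sec:battery} turns to batteries.

\subsection{Linear programs with clipping}\label{sec:with}
Consider cost minimization over a bounded set $\F=\{z\ge0:Az=b\}$, with $\B=[0,1]^H$. Choose units so that every positive entry of a vertex is at least $1$, which is automatic for integer vertices. Let $n=\max_\V\|z\|_1$ and $Q=\max_\V\|z\|_\infty$.

\begin{theorem}[A linear bound after clipping]\label{thm:clip}
With $g=\clip$, the convex loss \eqref{eq:loss} has a linear bound with constant $6nH$ and any tolerance $\rho<1/(2n)$. It is $1$-Lipschitz, and every risk has a minimizer with $\|u\|_\infty\le3HQ$. Its normalized constant is therefore at most $18nQH^2$.
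\end{theorem}

As with SPO+, one linear program gives the loss and a subgradient. For shortest paths in acyclic graphs and for assignments, $Q=1$ and $n\le H$. If $\1^\top z$ is constant on $\F$, a change of origin and scale extends the theorem to any box. A change of sign then extends it to maximization, where the cap plays the role of the floor. In that case the proof rests on the two facts behind the failure found by \citet{mp}: the price level is irrelevant, and clipping flattens the peaks.

\subsection{Linear programs without clipping}\label{sec:without}
For $K\ge1$, define an acyclic, uncapacitated network $\mathcal N_K$ as follows.
\begin{itemize}[leftmargin=1.2em,itemsep=1pt]
\item There are a source $s$ and hubs $T_0,\dots,T_K$. Each hub has demand $17$.
\item There are $N=50K+3$ parallel arcs from $s$ to $T_0$, called \emph{seeds}.
\item Each level $k=1,\dots,K$ has two \emph{rails}. A rail is a path $s=v_0\to v_1\to\dots\to v_9=T_k$ with its own interior nodes.
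\item Each interior node $v_j$ supplies one unit and has its own \emph{depot}, with demand $2$. One arc enters the depot from $v_j$. A second enters it from $T_{k-1}$ if $j$ is odd, and from $s$ if $j$ is even.
\end{itemize}
The source supplies the remaining demand. There are $H=100K+3$ arcs, with costs in $\B=[0,1]^H$, and the task is to find a flow of minimum cost. A hub receives at most $17+16$ units, and the flow along a rail changes by at most one unit at each node. So the vertices are integer vectors with entries at most $41$.

\begin{theorem}[Exponential lower bounds for all convex losses]\label{thm:raw}
Let $\ell$ be a convex loss for $\mathcal N_K$. Let $U\subseteq[-R,R]^H$ be a compact convex set that contains a minimizer of the risk under every $P$, and suppose that $g(u)=u$ on $U$.
\begin{enumerate}
\item If $(\ell,g)$ has a linear bound with constant $\Gamma$, even with tolerance $0$, and each $\ell(\cdot,p)$ is $\Lambda$-Lipschitz on $U$, then
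\[
\Gamma\Lambda R\ \ge\ \Big(\frac{2^K}{3600\,H}\Big)^{1/3}.
\]
\item If $(\ell,g)$ is consistent with tolerance $\rho$, then $\rho\le18R\,2^{-K}$.
\end{enumerate}
\end{theorem}

We can apply Theorem~\ref{thm:raw} with $g$ the identity, or with $g=\clip$ and $U=\B$. Comparing with Theorem~\ref{thm:clip} gives the separation.

\begin{corollary}[Clipping gives an exponential gain]\label{cor:gap}
On $\mathcal N_K$, the best normalized constant of a convex loss is $O(H^3)$ with clipping and $2^{\Omega(H)}$ without post-processing. Even with clipping it is $2^{\Omega(H)}$, unless there is a distribution for which no optimal forecast lies within the price limits.
\end{corollary}

\subsection{Limits of continuous post-processing}\label{sec:limits}
The first lemma limits what any convex loss can tolerate. The second turns a geometric property of a convex function into a linear bound.

\begin{lemma}[Ties cannot be avoided]\label{lem:tie}
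Let $C=0$, let $g:\RR^H\to\B$ be continuous, and let $\ell$ be a convex loss such that $(\ell,g)$ is consistent with tolerance $\rho$. Let $F\subseteq\V$ be the set of decisions that are optimal at an interior point of $\B$. Then there is a $v\in\B$ at which all members of $F$ have equal profit, and such that every $z\in\V$ that is optimal within $\rho$ of $v$ belongs to $F$.
\end{lemma}

\begin{lemma}[A sufficient condition]\label{lem:fy}
Let $\rho>0$, and let $\Psi:\RR^H\to\RR$ be convex, with subgradients $S(u)$. Suppose that:
\begin{enumerate}[label=(\alph*)]
\item for $u$ within $\rho$ of $\B$, every decision that is optimal within $2\rho$ of $u$ is optimal at $S(u)$;
\item for $u\in\B$, $S(u)_t\ge\bar p$ if $u_t=\bar p$, and $S(u)_t\le\underline p$ if $u_t=\underline p$.
\end{enumerate}
Then $\ell(u,p)=\Psi(u)-u^\top p+\Psi^*(p)$, with $g=\clip$, has a linear bound with constant $D/\rho$ and tolerance $\rho$. If (a) holds for all $u$, the same is true with $g$ the identity.
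\end{lemma}

A \emph{binary problem} is one with $C=0$, $q(\V)\subseteq\{0,1\}^H$ and $\B=[-1,1]^H$.

\begin{theorem}[Required precision]\label{thm:limits}
In (i) and (ii), $\ell$ is any convex loss, $g:\RR^H\to\B$ is any continuous map, and $(\ell,g)$ is consistent with tolerance $\rho$.
\begin{enumerate}
\item For every odd $n\ge3$, there is a shortest-path problem with paths of $n$ arcs and costs in $[0,1]$ on which $\rho\le1/(n+1)$.
\item There are binary problems on which $\rho\le H^{-(1/2+o(1))H}$.
\item Let $\rho=(3\sqrt H)^{-H}/(4\sqrt H)$. A single convex loss has a linear bound with constant $D/\rho$ and tolerance $\rho$, with or without clipping, for all binary problems and all bounded minimum-cost flow problems on $[-1,1]^H$.
\end{enumerate}
\end{theorem}

Convex training for binary problems thus needs $(\frac12+o(1))H\log_2H$ bits in the worst case. Yet every binary decision $q$ is induced by the one-bit forecast $2q-\1$. Part (ii) also shows that Theorem~\ref{thm:clip} needs its standard-form assumption. Part (iii) shows that the exponents in Theorem~\ref{thm:raw} are correct up to a factor $O(\log H)$.

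\subsection{Batteries with energy loss}\label{sec:battery}
We use the model of \citet{mp}. In blocks of length $\Delta$, a battery charges at power $c_t\in[0,\bar c]$ or discharges at power $d_t\in[0,\bar d]$, but not both. Its stored energy $x_t=x_{t-1}+\Delta(\eta_cc_t-d_t/\eta_d)$ stays between zero and its capacity, with $x_0=x_H=\bar x$. Profit is $\Delta\sum_t[(\pi_t-\omega_s)d_t-(\pi_t+\omega_b)c_t]$. Only $H$ prices are forecast and the storage variables have none, so Theorem~\ref{thm:clip} does not apply.

Let $\eta=\eta_c\eta_d\in[\frac12,1]$. Energy bought at price $\pi$ breaks even when sold at $\beta(\pi)=(\pi+\omega_b)/\eta+\omega_s$. Let $\sigma(\pi)=\beta(\pi)-\pi$ be the break-even spread, and assume $\sigma(\underline p)>0$. Define
\[
\kappa=\frac1\eta-1,\qquad\lambda=\frac{\kappa}{\log(1+\kappa)},\qquad\xi(\pi)=\int_{\underline p}^{\pi}\frac{\lambda\,da}{\sigma(a)},\qquad I=\Big[\underline p-\frac{\sigma(\underline p)}4,\ \bar p+\frac{\sigma(\bar p)}4\Big],
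\]
with $\lambda=1$ if $\kappa=0$. The scale $\xi$ counts break-even steps, since $\xi(\beta(\pi))=\xi(\pi)+1$. Let $\vartheta\in(0,1]$ be such that $\xi(\bar p)-\vartheta$ is an integer. Let $\sigma_-$ and $\sigma_+$ be the least and greatest values of $\sigma$ on $I$, and put $\varepsilon=\vartheta/(32H\sigma_+^2)$. With $\{\cdot\}$ the fractional part, let $f(t)=\{t\}(1-\{t\})$, and let $\Phi$ be an antiderivative of $\pi+\sigma(\pi)(\vartheta/2-\{\xi(\pi)\})/8$. The loss is
\begin{align}
\Omega(a)&=\sum_t\Phi(a_t)+\varepsilon\sum_{s<t}\sigma(a_s)^2\sigma(a_t)^2f\big(\xi(a_s)-\xi(a_t)\big),\notag\\
\ell(u,p)&=\max_{a\in I^H}\big[u^\top a-\Omega(a)\big]-u^\top p+\Omega(p).\label{eq:batloss}
\end{align}
It does not depend on the capacity, the power limits or the initial charge.

\begin{theorem}[One loss for all battery sizes]\label{thm:battery}
Let $\rho=\vartheta\sigma_-^3/(64H\sigma_+^2)$.
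\begin{enumerate}
\item $\Omega$ is $\frac15$-strongly convex on $I^H$. So \eqref{eq:batloss} is a convex loss with a Lipschitz gradient, evaluated by one convex program with $O(H^2)$ terms.
\item With $g=\clip$, it has a linear bound with constant $\Delta(\bar c+\bar d)/\rho$ and tolerance $\rho$.
\item Every minimizer of its risk satisfies $|u_t-\nu_t|\le\frac3{16}\sigma(\nu_t)$ for all $t$.
\item The order $1/H$ is optimal. Let $H\ge4$ be even, $\eta<1$, $\bar x=0$, $\bar c=\bar d>0$ and $\beta(\underline p)<\bar p$, and let the capacity exceed $\Delta\eta_c\bar c$. Then no loss and map $g$ into $\B$ are consistent with a tolerance above $(\bar p-\underline p)/(H-2)$.
\end{enumerate}
\end{theorem}

By (iii), the bias of the optimal forecast stays bounded as $\eta\to1$. In contrast, the level preferred by SPO+ can grow like $1/(1-\eta)$ \citep[Theorem~3]{mp}.

\section{Implications and limitations}\label{sec:impl}
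\subsection{Implications for practice}
A loss and a post-processing step should be chosen together. The same clipping that harms a model trained on SPO+ is essential for a model trained on \eqref{eq:loss}. Forecasts outside the price limits are therefore not, in themselves, a sign of failed training. By Corollary~\ref{cor:gap}, insisting on admissible forecasts can cost an exponential factor. Batteries do not face this conflict, because Theorem~\ref{thm:battery} combines a polynomial constant with forecasts close to the mean.

\subsection{Limitations}
Our bounds involve the excess risk over the best unrestricted forecast. For our losses this forecast jumps where the optimal decision changes, so a small model class can have a large approximation error. The results do not imply that these losses outperform regression on a given data set, and we report no experiments.

Theorem~\ref{thm:raw}(i) concerns linear bounds; squared error still has a square-root bound with a polynomial constant. We do not know whether the separation holds for single shortest paths. The numerical constants are not optimized. In particular, the tolerance in Theorem~\ref{thm:battery} is only about Rs\,0.015/MWh for the Indian battery of \citet{mp}, and it shrinks with $\vartheta$.

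\section{Conclusion}
Post-processing changes what convex training can achieve. With clipping, standard-form linear programs have a simple convex loss with a distribution-free linear regret bound. Without it, some flow problems make every convex loss exponentially worse. General binary problems need high precision in either case, while batteries need little. A natural next step is to characterize the feasible sets for which clipping gives a polynomial guarantee.

\clearpage
\appendix
\renewcommand{\thesection}{EC.\arabic{section}}
\begin{center}{\Large\bfseries Electronic companion}\end{center}
\section{Proofs}

\textbf{Proof of Theorem~\ref{thm:clip}.} Put $\tau=1/(3H)$ and $y=y(u)$, so that $u=2\cdot\1-y/\tau$. Let $\bar z\in\F$ be nearest to $y$ in the $1$-norm. For $p\in\B$ we have $\ell(u,p)\ge p^\top\bar z+\|y-\bar z\|_1\ge0$. Hence the least risk is $\min_\F\nu^\top z$, attained when $y$ is an optimal vertex, and
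\begin{equation}\label{eq:excess}
\Ex_P(u)\ge r(\nu,\bar z)+\|y-\bar z\|_1 .
\end{equation}
The minimizer just described has $\|u\|_\infty\le3HQ$. The loss is convex, with Lipschitz constant $3\tau H=1$.

Let $z\in\V$ be optimal at a point $v$ within $\rho$ of $\clip(u)$. If $\|y-\bar z\|_1\ge\tau/2$, then $r(\nu,z)\le n\le6nH\,\Ex_P(u)$. So assume $\|y-\bar z\|_1<\tau/2$.

Write $\bar z$ as a convex combination of vertices. The vertices that use coordinate $e$ have total weight at most $\bar z_e$. Those that use some coordinate with $\bar z_e<1/H$ therefore have total weight less than $1$. Thus some vertex $z^0$ uses only coordinates with $\bar z_e\ge3\tau$. On these coordinates $y_e\ge2\tau$, so the clipped forecast is $0$ and $v^\top z^0\le\rho n$.

If $z$ used a coordinate with $y_e\le\tau$, the clipped forecast there would be $1$. Then $v^\top z\ge1-\rho n>\rho n$, contradicting optimality. So $\bar z_e\ge\tau/2$ on the support of $z$, and $\bar z\ge\alpha z$ with $\alpha=\tau/(2n)$. Since $\F$ is in standard form, $z'=(\bar z-\alpha z)/(1-\alpha)$ lies in $\F$. Therefore
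\[
r(\nu,\bar z)=\alpha\,r(\nu,z)+(1-\alpha)\,r(\nu,z')\ge\frac{r(\nu,z)}{6nH},
\]
and \eqref{eq:excess} completes the proof. \hfill$\square$

\medskip
\textbf{Proof of Theorem~\ref{thm:raw}.} \emph{Step 1: sets of optimal forecasts.} For $c\ge0$ with $\|c\|_1<1$, let $P_c$ put mass $c_i$ on the unit vector $e_i$ and the remaining mass on $0$. Its mean is $c$ and its risk is
\[
L_c(u)=\ell(u,0)+c^\top h(u),\qquad h_i(u)=\ell(u,e_i)-\ell(u,0).
\]
Let $M(c)$ be the set of minimizers of $L_c$ in $U$. It is nonempty, compact and convex. By continuity, if $c'\to c$, every limit of points of $M(c')$ lies in $M(c)$. Points of $M(c)$ have zero excess risk, so a vertex that is optimal at such a point is optimal at $c$.

Let $\psi_0(u)$ be the least cost of a seed under $u$. For $k\ge1$, let $\psi_k(u)$ be the cost of the cheaper rail of level $k$. Measure the failure of $\psi_k$ to be affine on $M(c)$ by
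\[
W_k(c)=\max\big\{\psi_k(\alpha u+(1-\alpha)u')-\alpha\psi_k(u)-(1-\alpha)\psi_k(u'):\ u,u'\in M(c),\ \alpha\in[0,1]\big\}.
\]
By the limit property, $W_k$ is upper semicontinuous. Also $W_K\le18R$, because a rail has nine arcs.

Let $\mathcal C_k$ be the set of admissible $c$ whose support lies in a union of rails, one from each level above $k$. Any such choice of rails can be left idle, together with all seeds but one. To see this, send one unit along both arcs into every depot, and supply each hub through a remaining rail or seed. Hence the optimal cost at $c\in\mathcal C_k$ is zero, and every optimal flow avoids the support of $c$.

\emph{Step 2: doubling.} We show that if $W_{k-1}\ge w>0$ on $\mathcal C_{k-1}$, then $W_k\ge2w$ on $\mathcal C_k$.

Take any $u$ and a flow that is optimal at $u$. By duality there are node potentials $\pi$, with $\pi(s)=0$, such that each arc $(a,b)$ has reduced cost $u_{ab}+\pi(a)-\pi(b)\ge0$, with equality if it carries flow. We claim that $\pi(T_j)=\psi_j(u)$ for every $j$. Nonnegative reduced costs give $\pi(T_j)\le\psi_j(u)$. Some seed carries flow, which gives equality for $j=0$. For $j\ge1$, one rail delivers at least $8.5$ units to $T_j$. Its eight interior nodes supply only $8$ units, so all its arcs carry flow, and equality follows again.

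Now let $c\in\mathcal C_k$ and fix a rail of level $k$. Add a small cost $\epsilon>0$ to each of its arcs to obtain $c'\in\mathcal C_{k-1}$. For $u\in M(c')$, an optimal vertex at $u$ leaves this rail idle. Both arcs into each of its depots then carry one unit. So $\pi(v_j)$ is a fixed linear function of $u$ for $j=2,4,6,8$, and it is $\psi_{k-1}(u)$ plus a fixed linear function for $j=1,3,5,7$. The reduced costs $\delta_0(u),\dots,\delta_8(u)$ of the arcs $v_j\to v_{j+1}$ therefore have three properties on $M(c')$:
\begin{itemize}[leftmargin=1.2em,itemsep=0pt]
\item they are nonnegative;
\item their sum is the cost of the rail minus $\psi_k(u)$;
\item for $j=1,3,5,7$, the function $\delta_j-\psi_{k-1}$ is linear.
\end{itemize}
Let $u,u',\alpha$ attain $W_{k-1}(c')$. By convexity, $\bar u=\alpha u+(1-\alpha)u'$ lies in $M(c')$. For the four odd $j$,
\[
\delta_j(\bar u)\ge\alpha\delta_j(u)+(1-\alpha)\delta_j(u')+w\ge w .
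\]
So under $\bar u$ the chosen rail costs at least $4w$ more than the other rail. Letting $\epsilon\to0$ gives a point of $M(c)$ with the same property.

Apply this to both rails. The difference of the two rail costs then takes values $a\ge4w$ and $-b\le-4w$ at two points of $M(c)$. At the point between them where the difference vanishes, $\psi_k$ exceeds its linear interpolation by $ab/(a+b)\ge2w$. This proves the doubling. Since $0\in\mathcal C_K$, we conclude that
\begin{equation}\label{eq:double}
W_0\ge w\text{ on }\mathcal C_0\quad\Longrightarrow\quad2^Kw\le18R .
\end{equation}

\emph{Step 3: part (ii).} Number the seeds $1,\dots,N$. Let $c\in\mathcal C_0$, and add a cost $\epsilon$ to all seeds except seed $i$. Optimal flows then use no other seed. By tolerance, each optimal forecast in $U$ has $u_j\ge u_i+2\rho$ for all seeds $j\ne i$. Letting $\epsilon\to0$ gives such a point in $M(c)$. The midpoint of the points for $i=1$ and $i=2$ shows that $W_0(c)\ge\rho$. Now apply \eqref{eq:double}.

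\emph{Step 4: for part (i), seed differences vary on $M(c)$.} Put $X=\Gamma\Lambda R$. Let $c$ be any admissible vector whose seed entries are equal and positive, and write $M=M(c)$. In this step and the next, $h$ denotes the vector of the $N$ seed components, each of which is $2\Lambda$-Lipschitz on $U$. The risk $L_c$ is constant on $M$, so each convex function that has positive weight in it is affine on $M$. Hence $h$ is affine on $M$.

For $u\in M$, choose an optimal vertex at $u$. It sends at least one unit through a single seed $i(u)$, which is a cheapest seed under $u$. Let $d\in\RR^N$, viewed as a change in the seed costs. For small $\epsilon$, this vertex has regret at least $\epsilon(d_{i(u)}-\min d)$ at $c+\epsilon d$. For any $u_\epsilon\in M(c+\epsilon d)$, the excess risk of $u$ there is at most $\epsilon\,d^\top(h(u)-h(u_\epsilon))$, because $L_c(u)\le L_c(u_\epsilon)$. Apply \eqref{eq:linear}, divide by $\epsilon$ and pass to a limit point of $u_\epsilon$ to obtain
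\begin{equation}\label{eq:first}
d_{i(u)}-\min d\ \le\ \Gamma\Big(d^\top h(u)-\min_Md^\top h\Big)\qquad(u\in M).
\end{equation}
Let $u$ maximize $d^\top h$ on $M$. Then \eqref{eq:first} for $-d$ gives $d_{i(u)}=\max d$, and \eqref{eq:first} for $d$ gives
\begin{equation}\label{eq:width}
\max d-\min d\ \le\ \Gamma\Big(\max_Md^\top h-\min_Md^\top h\Big).
\end{equation}
By separation, the compact convex set $h(M)-h(M)$ contains $(e_i-e_N)/\Gamma$ for each $i<N$. Choose $m^i\in M-M$ that the linear part of $h$ maps to this vector.

There are $N-1=50K+2$ vectors $m^i$, and only $50K$ arcs are not seeds. So some combination $m=\sum_i\alpha_im^i$ with $\|\alpha\|_1=1$ vanishes on all those arcs and on seed $N$. It lies in $M-M$, which is convex and symmetric. Its image has an entry of size at least $1/(\Gamma N)$, so $\|m\|_\infty\ge1/(2\Gamma\Lambda N)$. Let $\omega_{il}$ be the length of the range of $u_i-u_l$ on $M$. We have shown that
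\[
\omega_{jN}\ge\frac1{2\Gamma\Lambda N}\qquad\text{for some seed }j .
\]

\emph{Step 5: completion of part (i).} Taking $d=e_1$ in \eqref{eq:width} gives $X\ge\frac14$, so $t=1/(5X)<1$. Let $u^i$ maximize $h_i$ on $M$, and put $\gamma_{il}=u^i_l-u^i_i$. For $u\in M$, apply \eqref{eq:first} with $d=-e_i$ at the point $(1-t)u^i+tu$. The right side is at most $4Xt<1$, so seed $i$ is cheapest there. Hence $\gamma_{il}\ge0$ and $\gamma_{il}\ge t\max_M(u_i-u_l)$. This maximum is in turn at least $\gamma_{li}\ge t\max_M(u_l-u_i)$. Averaging the two bounds gives $\gamma_{il}\ge t^2\omega_{il}/2$. Using the midpoint of $u^j$ and $u^N$, and $\omega_{jl}+\omega_{Nl}\ge\omega_{jN}$, we obtain
\[
W_0(c)\ \ge\ \tfrac12\min_l(\gamma_{jl}+\gamma_{Nl})\ \ge\ \frac{t^2\omega_{jN}}4\ \ge\ \frac{R}{200NX^3}.
\]
By upper semicontinuity, this also holds when the seed entries of $c$ are zero, and so on $\mathcal C_0$. Now \eqref{eq:double} gives $X^3\ge2^K/(3600N)$, and $N\le H$. \hfill$\square$

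\medskip
\textbf{Proof of Lemma~\ref{lem:tie}.} Let $F$ be the optimal set at the interior point $\nu_0$. Let $L$ be the span of the differences $q(z)-q(z')$ with $z,z'\in F$. Choose a closed Euclidean ball $Y\subseteq L$ about $0$, of radius $t$, and a number $\gamma>0$ with the following properties. The set $\nu_0+Y$ is interior to $\B$. Every $z\in\V\setminus F$ has regret at least $\gamma$ on it. For $c\in L$ with $\|c\|_2=t$, the values of $c^\top q$ on $F$ have range at least $\gamma$. Choose $\epsilon>0$ with $\zeta(\epsilon)<\gamma$.

For $c\in Y$, let $P_c$ be the product distribution on the corners of $\B$ with mean $\nu_0+c$. The least risk is finite and concave in the probabilities, which are all positive, so it is continuous in $c$. A forecast with excess risk below $\epsilon$ at $c$ therefore keeps this property near $c$. Combine finitely many such forecasts with a partition of unity. By convexity, this gives a continuous map $u(c)$ with $\Ex_{P_c}(u(c))<\epsilon$. Put $v(c)=g(u(c))$. Every $z\in\V$ that is optimal within $\rho$ of $v(c)$ has regret below $\gamma$ at $\nu_0+c$, and so lies in $F$.

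Let $y(c)$ be the orthogonal projection of $v(c)$ onto $L$. It remains to find a zero of $y$. If there is none, Brouwer's theorem gives a point with $c=-t\,y(c)/\|y(c)\|_2$. A vertex that is optimal at $v(c)$ lies in $F$ and maximizes $y(c)^\top q$ there, so it minimizes $c^\top q$ on $F$. Its regret at $\nu_0+c$ is then at least $\gamma$, a contradiction. \hfill$\square$

\medskip
\textbf{Proof of Lemma~\ref{lem:fy}.} Let $\bar u=\clip(u)$. For $p\in\B$, convexity and (b) give
\[
\Psi(u)-u^\top p-\big(\Psi(\bar u)-\bar u^\top p\big)\ge\big(S(\bar u)-p\big)^\top(u-\bar u)\ge0 .
\]
So $\Psi^*$ is finite on $\B$ and $\Ex_P(u)\ge\Ex_P(\bar u)$. Let $z$ be optimal within $\rho$ of $\bar u$, and let $z^\star$ be optimal at $\nu$. Put $u'=\bar u+(\rho/D)(q(z^\star)-q(z))$. By (a), $z$ is optimal at $S(u')$. Comparing the risks of $\bar u$ and $u'$ gives
\[
\Ex_P(\bar u)\ge\big(S(u')-\nu\big)^\top(\bar u-u')=\frac\rho D\Big[r(\nu,z)+J(S(u'),z)-J(S(u'),z^\star)\Big]\ge\frac\rho D\,r(\nu,z).
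\]
If (a) holds everywhere, the same argument applies with $u$ in place of $\bar u$. \hfill$\square$

\medskip
\textbf{Proof of Theorem~\ref{thm:limits}.} (i) Take two internally disjoint paths of $n$ arcs from the source to the sink. Add an arc from the tail of the middle arc of each path to the head of the middle arc of the other. This creates two crossing paths. Apply Lemma~\ref{lem:tie} at the costs $\frac34$ on the added arcs and $\frac12$ elsewhere. It gives $v\in\B$ at which both original paths have the same cost $V$. The two crossing paths cost at most $2V+2$ together, so one costs at most $V+1$. Lower $v$ by $\rho$ on that path and raise it by $\rho$ elsewhere. That path now costs at most $V+1-n\rho$, and each original path costs $V+\rho$. An original path must be optimal, so $(n+1)\rho\le1$.

(ii) \citet{av} prove that there are invertible $H\times H$ matrices $A$ with entries in $\{0,1\}$ whose inverse has an entry of absolute value $\chi=H^{(1/2+o(1))H}$. Let this entry be in column $j$, and put $w=-A^{-1}e_j$. Take as decisions the zero vector and the rows of $A$. Row $j$, which we call $q'$, has $w^\top q'=-1$. The other decisions form a set $F$ that spans $w^\perp$, and they are the optimal decisions at $w/(2\|w\|_\infty)$. Lemma~\ref{lem:tie} gives a point $v=\alpha w$ with $|\alpha|\le1/\chi$. At $v+\rho(2q'-\1)$, the profit of $q'$ exceeds that of each member of $F$ by at least $\rho-|\alpha|$. Hence $\rho\le1/\chi$.

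(iii) Let $A$ now range over all intersections of hyperplanes $a^\perp$ with $a\in\{-1,0,1\}^H$, including $A=\RR^H$. Let $P_A$ be the orthogonal projection onto $A$. Let $\det A\ge1$ be the covolume of the lattice $\mathbb Z^H\cap A^\perp$, with $\det\RR^H=1$. Put $s=2\rho\sqrt H$ and
\[
R_A=\frac{s\,(3\sqrt H)^{\operatorname{codim}A}}{\det A}\le\frac12,\qquad\Psi(u)=\max_A\big(\|P_Au\|_2^2+R_A^2\big).
\]
If $P_Aa\ne0$ and $A'=A\cap a^\perp$, the lattice of $A'$ contains the lattice of $A$ and the vector $a$. So $\det A'\le\|P_Aa\|_2\det A$, and
\begin{equation}\label{eq:radius}
R_{A'}\ge3\sqrt H\,R_A/\|P_Aa\|_2 .
\end{equation}
By induction, $R_A\ge s$ for all $A$.

Fix $u$, let $A$ attain the maximum, and put $x=P_Au$. Then $S(u)=2x$ is a subgradient. Comparison with $\RR^H$ gives $\|u-x\|_2\le R_A\le\frac12$, which implies (b) in Lemma~\ref{lem:fy}.

Let $v$ be within $2\rho$ of $u$, so that $\|v-x\|_2\le2R_A$. We claim that $a^\top v\ge0$ implies $a^\top x\ge0$ for every $a\in\{-1,0,1\}^H$. Otherwise $0<|a^\top x|\le2\sqrt HR_A$, and in particular $P_Aa\ne0$. For $A'=A\cap a^\perp$, \eqref{eq:radius} gives
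\[
\|P_{A'}u\|_2^2+R_{A'}^2=\|x\|_2^2-\frac{(a^\top x)^2}{\|P_Aa\|_2^2}+R_{A'}^2\ \ge\ \|x\|_2^2+\frac{5HR_A^2}{\|P_Aa\|_2^2}\ >\ \|x\|_2^2+R_A^2 ,
\]
contradicting the choice of $A$.

In binary and flow problems, every edge of $\operatorname{conv}q(\V)$ is parallel to a vector in $\{-1,0,1\}^H$. A vertex is optimal exactly when no incident edge improves it. So every vertex that is optimal at $v$ is optimal at $2x$, and (a) holds for all $u$. Lemma~\ref{lem:fy} applies. \hfill$\square$

\medskip
\textbf{Proof of Theorem~\ref{thm:battery}.} We have $\sigma'=\kappa\in[0,1]$, $\lambda\in[1,\frac32)$ and $\sigma\circ\beta=(1+\kappa)\sigma$. Put $\phi=2\kappa f+\lambda f'$. This function has period $1$ and jumps from $-\lambda$ to $\lambda$ at the integers. Elsewhere $|\phi|\le2$ and $|\phi'|\le5$.

(i) The derivative $\Phi'$ has only upward jumps, and between them $\Phi''\ge1-\frac18-\frac3{16}=\frac{11}{16}$. Let $F(a,b)=\sigma(a)^2\sigma(b)^2f(\xi(a)-\xi(b))$, which is symmetric. Away from its kinks,
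\[
F_a=\sigma(a)\sigma(b)^2\phi,\qquad F_{aa}=\sigma(b)^2(\kappa\phi+\lambda\phi'),\qquad F_{ab}=\sigma(a)\sigma(b)(4\kappa^2f+2\lambda^2).
\]
Hence $|F_{aa}|,|F_{bb}|<9.5\,\sigma_+^2$ and $|F_{ab}|<5.5\,\sigma_+^2$. Near a kink, $F$ is the maximum of two smooth functions that obey the same bounds, because $f(t)=\max\{t-t^2,-t-t^2\}$ near $0$. So $F+\frac{15}2\sigma_+^2(a^2+b^2)$ is locally convex, and hence convex, on $I^2$. Each coordinate occurs in fewer than $H$ pairs. The modulus of strong convexity of $\Omega$ is therefore at least $\frac{11}{16}-\frac{15}{32}>\frac15$.

(ii) Let $\Psi(u)$ be the maximum in \eqref{eq:batloss}, and let $a=S(u)=\nabla\Psi(u)$ be the maximizer. By (i), $\Psi^*=\Omega$ on $I^H$. For this fixed $a$, define on $\{\sigma>0\}$
\[
G(\pi)=\pi+\sigma(\pi)\,k(\xi(\pi)),\qquad k(t)=\frac{\vartheta/2-\{t\}}8+\varepsilon\sum_{s=1}^H\sigma(a_s)^2\phi\big(t-\xi(a_s)\big).
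\]
The second term of $k$ has size at most $\vartheta/16$ and slope at most $\frac5{32}$ in absolute value. This gives three properties.
\begin{itemize}[leftmargin=1.2em,itemsep=1pt]
\item $G$ is strictly increasing. Its jumps are upward, $|k|\le\frac3{16}$, and $G'=1+\kappa k+\lambda k'\ge1-\frac3{16}-\frac32\cdot\frac9{32}>0$.
\item $G\circ\beta=\beta\circ G$, because $k$ has period $1$ and $\beta$ has slope $1+\kappa$.
\item $G(\bar p-)\le\bar p$ and $G(\underline p+)\ge\underline p$, because the first term of $k$ has the limits $-\vartheta/16$ and $\vartheta/16$ there.
\end{itemize}

The one-sided partial derivatives of $\Omega$ differ from $G$ only by the term $s=t$:
\[
\partial_t^\pm\Omega(a)=G(a_t\pm)\mp\varepsilon\lambda\sigma(a_t)^3,\qquad\varepsilon\lambda\sigma(a_t)^3\ge2\rho .
\]
Optimality of $a$ therefore gives
\begin{equation}\label{eq:margin}
u_t-2\rho\ge G(a_t-)\ \text{ if }a_t>\min I,\qquad u_t+2\rho\le G(a_t+)\ \text{ if }a_t<\max I .
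\end{equation}
If $a_t<\bar p$, then $u_t<G(\bar p-)\le\bar p$. The floor is treated in the same way, so (b) in Lemma~\ref{lem:fy} holds.

For (a), let $u$ be within $\rho$ of $\B$ and $v$ within $2\rho$ of $u$. Since $\frac3{16}\cdot\frac54<\frac14$, the one-sided limits of $G$ at $\max I$ exceed $\bar p$, and those at $\min I$ are below $\underline p$. By \eqref{eq:margin}, $a$ is therefore interior to $I^H$, and $v_t\in[G(a_t-),G(a_t+)]$ for all $t$. Since $G$ commutes with $\beta$, also $\beta(v_t)\in[G(\beta(a_t)-),G(\beta(a_t)+)]$. So every strict inequality among the $2H$ numbers $a_t,\beta(a_t)$ also holds among the corresponding numbers $v_t,\beta(v_t)$. Equivalently, there is a nondecreasing $h:\RR\to\RR$ with $h(v_t)=a_t$ and $h(\beta(v_t))=\beta(a_t)$ for all $t$.

Consider the linear program obtained by allowing simultaneous charging and discharging. By duality, a feasible schedule is optimal for it at $\pi$ exactly when there are numbers $m_1,\dots,m_H$ such that
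\begin{equation}\label{eq:kkt}
\begin{aligned}
\beta(\pi_t)<m_t&\Rightarrow c_t=\bar c,&\qquad\pi_t>m_t&\Rightarrow d_t=\bar d,&\qquad m_{t+1}>m_t&\Rightarrow x_t\text{ is at capacity},\\
\beta(\pi_t)>m_t&\Rightarrow c_t=0,&\pi_t<m_t&\Rightarrow d_t=0,&m_{t+1}<m_t&\Rightarrow x_t=0.
\end{aligned}
\end{equation}
Here $\eta_d(m_t-\omega_s)$ is the multiplier of the storage equation. We have $v\in I^H$, because $3\rho<\sigma_-/4$, so $\sigma(v_t)>0$. The relaxation is then exact at $v$ \citep[Lemma~1]{mp}: lowering $c_t$ by $\epsilon$ and $d_t$ by $\eta\epsilon$ preserves the stored energy and gains $\Delta\eta\sigma(v_t)\epsilon$.

A schedule that is optimal at $v$ thus satisfies \eqref{eq:kkt} for some $m$. A nondecreasing map creates no new strict inequality, so the schedule satisfies \eqref{eq:kkt} at $a$ with the numbers $h(m_t)$. It is therefore optimal at $a$. This proves (a), and Lemma~\ref{lem:fy} applies with $D\le\Delta(\bar c+\bar d)$.

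(iii) At a minimizer of the risk, $S(u)=\nu$, which is interior to $I^H$. The claim follows from \eqref{eq:margin} and $|k|\le\frac3{16}$.

(iv) Let $\nu_t=\underline p$ for odd $t$, and let $\bar p>\nu_2>\nu_4>\dots>\nu_H>\beta(\underline p)$. Put $m_{2j-1}=m_{2j}=\nu_{2j}$. With these multipliers, exactly one feasible schedule satisfies \eqref{eq:kkt}. It charges at full power in odd blocks and empties the battery in even blocks. By complementary slackness, it is the unique optimum at $\nu$.

Suppose that $(\ell,g)$ is consistent with tolerance $\rho'$. Since $\V$ is finite, a forecast $u$ with small enough excess risk makes this schedule optimal at every $v$ within $\rho'$ of $g(u)$. The schedule has spare capacity and spare discharge power, so part of the sale in block $2j$ can be postponed to block $2j+2$. Optimality therefore requires $v_{2j}\ge v_{2j+2}$ for all such $v$. Hence $g(u)_{2j}-g(u)_{2j+2}\ge2\rho'$ for $j=1,\dots,H/2-1$. Summing gives $(H-2)\rho'\le\bar p-\underline p$. \hfill$\square$

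\end{document}
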